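\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand\CN{\mathcal{N}}
\newcommand\E{\mathrm{E}}
\newcommand\bSi{\boldsymbol{\Sigma}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bx{\mathbf{x}}
\newcommand\bz{\mathbf{z}}
\newcommand\bB{\mathbf{B}}
\newcommand\bZ{\mathbf{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Be}{Beta}

\title{Wilks' $\Lambda$ in high-dimensional regressions:\\ a short proof by chi-square coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Jiang, Yao and Zheng showed that the logarithm of Wilks' $\Lambda$, suitably centered, is asymptotically Gaussian under the null when the data dimension $p$, the number $q_1$ of tested regressors and the residual degrees of freedom grow proportionally. Their proof uses random matrix theory, and later proofs use expansions of the gamma function and its logarithmic derivatives. We give a proof that needs neither. A comparison of two densities on the half-line shows that $-\log\Lambda$ is, up to an error of mean $O(1/p)$, a weighted sum of $pq_1$ independent $\chi^2_1$ variables with explicit weights. The theorem, with its original constants, then follows from Lyapunov's theorem and the midpoint rule. The same representation explains the classical chi-square limit, the Bartlett--Box factor, and their failure in high dimension.
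\end{abstract}

\section{Introduction}

The likelihood ratio tests (LRT) of multivariate analysis were calibrated for data with few variables and many observations. When the two numbers are comparable, the usual chi-square quantiles can give a size close to one, and another null distribution is needed. Random matrix theory (RMT) supplied one for tests on covariance matrices in \citet{BJYZ09}, and for the general linear hypothesis in \citet{BJYZ13}. The purpose of this paper is to prove the main theorem of the latter work by elementary means.

To be specific, consider $p$-dimensional observations
\begin{equation}\label{model}
 \bx_i=\bB\bz_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $\CN_p(0,\bSi)$ errors and $\bSi$ positive definite. The $q\times n$ design matrix $\bZ=(\bz_1,\dots,\bz_n)$ is known and has rank $q$, and $n\ge p+q$. Split $\bB=(\bB_1,\bB_2)$ into $q_1\geq 1$ and $q_2$ columns. For a specified $\bB_1^*$, the hypothesis
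\begin{equation}\label{H0}
 H_0:\ \bB_1=\bB_1^*
\end{equation}
is rejected by the LRT for small values of Wilks' statistic
\[
 \Lambda_n=|\widehat\bSi|\,/\,|\widehat\bSi_0|.
\]
Here $n\widehat\bSi$ and $n\widehat\bSi_0$ are the matrices of sums of squares and products of the least-squares residuals, in the full model and under $H_0$ respectively. Throughout we write
\[
 N=n-q,\qquad r=q_1.
\]

Theorem 3.1 of \citet{BJYZ13} gives a Gaussian limit for $-\log\Lambda_n$ when $p$, $r$ and $N$ grow proportionally. It is deduced, by contour integration, from the central limit theorem (CLT) of \citet{Zheng12} for spectral statistics of Fisher matrices.

Other work starts from the fact, going back to \citet{Wilks32}, that $\Lambda_n$ is a product of $p$ independent beta variables. \citet{Rouault07} studies such products through Binet's formula for the gamma function, and \citet{Wakaki07} bounds the error of an Edgeworth expansion. Following \citet{JY13}, \citet{HJWX21} expand a ratio of multivariate gamma functions and cover a much wider range of dimensions. The simplest proof known to us is that of \citet[Theorem 2.2]{DD20}. They apply a CLT for triangular arrays to the $p$ log-beta variables, whose means, variances and fourth moments must each be estimated. Recent treatments of this and related determinants also pass through polygamma functions \citep{Rice26,Zhao26}.

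Our proof splits $\Lambda_n$ further, into $pr$ factors, one for each tested coefficient. Minus the logarithm of such a factor is so close to a multiple of a $\chi_1^2$ variable that the errors can simply be added. The outcome is
\begin{equation}\label{Q}
 -\log\Lambda_n\approx Q_n:=\sum_{i=1}^p\sum_{j=1}^r\frac{g_{ij}^2}{a_{ij}},
 \qquad a_{ij}=N-i+j-\tfrac12,
\end{equation}
with independent $\CN(0,1)$ variables $g_{ij}$. The mean, the variance and the asymptotic normality of $Q_n$ can be read off at once.

The ingredients of \eqref{Q} are classical. The splitting is the usual beta--gamma algebra, and the stochastic inequality we use for one factor is a form of a bound of \citet{Wallace59} for Student's distribution. Exact representations by finite sums of gamma variables are also known in special cases, notably for even $p$ or $r$ \citep{Kabe62,Schatzoff66}. Our contribution is to combine these ingredients into the coupling \eqref{Q} and to derive the high-dimensional theorem from it. We have not seen this done elsewhere.

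The coupling is constructed from scratch in \S\ref{sec:coupling}. In \S\ref{sec:test} we prove the theorem and compare the argument with earlier ones, and \S\ref{sec:manova} treats the multiple sample problem. The algebra that matches our constants with those of \citet{BJYZ13} is in \S\ref{sec:proofs}.

\section{A chi-square coupling for Wilks' statistic}\label{sec:coupling}

We begin with the factorization. The first half of its proof is the standard one; compare \citet[\S8.4]{Anderson03}.

\begin{lemma}\label{lem:factor}
Under $H_0$, $\Lambda_n$ is distributed as a product of $pr$ independent variables with laws $\Be(\nu_{ij}/2,1/2)$, where $\nu_{ij}=N-i+j$, $1\le i\le p$, $1\le j\le r$.
\end{lemma}

\begin{proof}
Let $V\subset\mathbb R^n$ be the span of the rows of $\bZ$, and $V_0$ the span of its last $q_2$ rows. Under $H_0$, $n\widehat\bSi$ and $n\widehat\bSi_0$ are the Gram matrices of the projections on $V^\perp$ and $V_0^\perp$ of the columns $e_1,\dots,e_p$ of the $n\times p$ error matrix. Multiplying that matrix on the right by $\bSi^{-1/2}$ does not change $\Lambda_n$, so we may take the $e_i$ independent $\CN_n(0,I)$. With $W_i=\mathrm{span}(e_1,\dots,e_{i-1})$, Gram--Schmidt gives
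\[
 \Lambda_n=\prod_{i=1}^p\frac{\dist^2(e_i,V+W_i)}{\dist^2(e_i,V_0+W_i)}.
\]
The orthogonal complements of $V+W_i$ and $V_0+W_i$ are nested, with dimensions $l=N-i+1$ and $l+r$ almost surely. Given $e_1,\dots,e_{i-1}$, the $i$-th ratio therefore has the law of $S_l/S_{l+r}$, where $S_\nu=g_1^2+\dots+g_\nu^2$ for independent standard normal $g_1,g_2,\dots$. This law does not depend on the conditioning, so the $p$ ratios are independent.

Now write $S_l/S_{l+r}=\prod_{\nu=l}^{l+r-1}S_\nu/S_{\nu+1}$. The factor $S_\nu/S_{\nu+1}$ is $\Be(\nu/2,1/2)$ and is a function of $(S_\nu,g_{\nu+1})$. The factors before it are functions of the direction of $(g_1,\dots,g_\nu)$, which is independent of that pair. Hence these $r$ factors are independent too.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $\nu\ge1$ and $a=\nu-\frac12$. There are random variables $Y\le X$ such that
\[
 e^{-Y}\sim\Be(\nu/2,1/2),\qquad aX\sim\chi^2_1,\qquad \E(X-Y)\le \frac{5}{16a^3}.
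\]
\end{lemma}

\begin{proof}
On $y>0$, the prescribed densities of $X$ and $Y$ are proportional to $y^{-1/2}e^{-ay/2}$ and to
\[
 e^{-\nu y/2}(1-e^{-y})^{-1/2}=y^{-1/2}e^{-ay/2}\,w(y),
 \qquad w(y)=\Big(\frac{y/2}{\sinh(y/2)}\Big)^{1/2}.
\]
By its power series, $(\sinh u)/u$ increases on $u>0$ and lies between $1$ and $e^{u^2/6}$. So $w$ decreases, and $1-y^2/48\le w(y)\le1$. Since $w$ decreases, the two densities cross once and $Y$ is stochastically smaller than $X$. Applying the two quantile functions to one uniform variable gives $Y\le X$. Finally,
\[
 \E Y=\frac{\E[Xw(X)]}{\E w(X)}\ge \E X-\frac{\E X^3}{48}=\E X-\frac{15}{48a^3}.\qedhere
\]
\end{proof}

Put $s_\kappa=\sum_{i,j}a_{ij}^{-\kappa}$ for $\kappa=1,2,3$. Applying Lemma~\ref{lem:couple} independently to each factor of Lemma~\ref{lem:factor}, and adding, we obtain the precise form of \eqref{Q}.

\begin{theorem}\label{thm:couple}
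Under $H_0$, for all $N\ge p\ge1$ and $r\ge1$, the variables $\Lambda_n$ and $Q_n$ can be realized on one probability space so that
\[
 -\log\Lambda_n=Q_n-R_n,\qquad R_n\ge0,\qquad \E R_n\le\tfrac5{16}s_3 .
\]
\end{theorem}

\section{The null distribution in high-dimensional regressions}\label{sec:test}

\subsection{The corrected LR test}\label{sec:main}

The constants of \citet{BJYZ13} are as follows. For $y_1>0$ and $0<y_2<1$, let
\[
 h=\sqrt{y_1+y_2-y_1y_2},\qquad x_\pm=\frac{(1\pm h)^2}{(1-y_2)^2},\qquad
 c,d=\frac12\Big[\sqrt{1+\tfrac{y_2}{y_1}x_+}\pm\sqrt{1+\tfrac{y_2}{y_1}x_-}\,\Big],
\]
with $c>d$, and define
\begin{gather}
 m(f)=\frac12\log\frac{(c^2-d^2)h^2}{(ch-y_2d)^2},\qquad
 \upsilon(f)=2\log\frac{c^2}{c^2-d^2},\label{mv}\\
 F_{y_1,y_2}(f)=\frac{y_2-1}{y_2}\log c+\frac{y_1-1}{y_1}\log(c-dh)
 +\frac{y_1+y_2}{y_1y_2}\log\frac{ch-dy_2}{h}.\label{F}
\end{gather}
The letter $f$ refers to the function $f(x)=\log(1+y_2x/y_1)$ of the RMT approach.

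\begin{theorem}[\citealp{BJYZ13}]\label{thm:main}
In the model \eqref{model}, let $p,\,q_1,\,n-q\to\infty$ with
\begin{equation}\label{regime}
 y_{n_1}=\frac p{q_1}\to y_1\in(0,\infty),\qquad y_{n_2}=\frac p{n-q}\to y_2\in(0,1).
\end{equation}
Then, under \eqref{H0},
\[
 T_n=\upsilon(f)^{-1/2}\big[-\log\Lambda_n-p\,F_{y_{n_1},y_{n_2}}(f)-m(f)\big]\Rightarrow\CN(0,1).
\]
\end{theorem}

The original statement also assumes $y_1<1$. As in \citet{DD20} and \citet{HJWX21}, this restriction is not needed.

\begin{proof}
The variable $Q_n$ has mean $s_1$ and variance $2s_2$. We compare these sums with the integrals
\begin{align*}
 A_n&=\int_0^p\!\!\int_0^r\frac{dy\,dx}{N-x+y}\\
    &=(N+r)\log(N+r)+(N-p)\log(N-p)-N\log N-(N+r-p)\log(N+r-p),\\
 L_n&=\int_0^p\!\!\int_0^r\frac{dy\,dx}{(N-x+y)^2}=\log\frac{N(N+r-p)}{(N+r)(N-p)}.
\end{align*}
These are the constants of the theorem in another form: simplifying the square roots in $c$ and $d$ (see \S\ref{sec:proofs}) gives
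\begin{equation}\label{match}
 A_n=p\,F_{y_{n_1},y_{n_2}}(f),\qquad \tfrac12L_n\to m(f),\qquad 2L_n\to\upsilon(f)>0.
\end{equation}

By \eqref{regime}, the rectangle of integration consists of $pr=O(p^2)$ unit squares, and $N-x+y\ge N-p\ge\delta p$ on it, for some $\delta>0$ and all large $p$. So both integrands have second derivatives $O(p^{-3})$. At the center $(i-\frac12,j-\frac12)$ of a square, $N-x+y=\nu_{ij}$. The midpoint rule thus gives
\[
 \sum_{i,j}\nu_{ij}^{-1}=A_n+O(1/p),\qquad \sum_{i,j}\nu_{ij}^{-2}=L_n+O(1/p).
\]
Since $a_{ij}^{-1}=\nu_{ij}^{-1}+\frac12\nu_{ij}^{-2}+O(p^{-3})$ uniformly in $i,j$, it follows that
\begin{equation}\label{sums}
 s_1=A_n+\tfrac12L_n+O(1/p),\qquad s_2=L_n+O(1/p),\qquad s_3=O(1/p).
\end{equation}

Lyapunov's theorem \citep[Theorem 27.3]{Billingsley95} states that a standardized sum of independent variables tends to $\CN(0,1)$ if the sum of their third absolute central moments is negligible against the cube of the standard deviation of the sum. For $Q_n$ the ratio is $\E|g_{11}^2-1|^3\,s_3/(2s_2)^{3/2}\to0$. Hence $(Q_n-s_1)/\sqrt{2s_2}\Rightarrow\CN(0,1)$. By Theorem~\ref{thm:couple}, $\E R_n\to0$, so $Q_n$ may be replaced by $-\log\Lambda_n$. With \eqref{match} and \eqref{sums}, this is the assertion.
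\end{proof}

The mean correction $m(f)$ is thus the effect of the shift $\frac12$ in $a_{ij}$. For circular complex Gaussian errors there is no such shift. The factors in Lemma~\ref{lem:factor} become $\Be(\nu_{ij},1)$, and their negative logarithms are exactly exponential with means $1/\nu_{ij}$. The same proof then gives mean correction $0$ and variance $\upsilon(f)/2$, as noted by \citet{BJYZ13}.

\subsection{Other approximations from the same coupling}\label{sec:other}

This subsection is not needed for Theorem~\ref{thm:main}.

If $p$ and $r$ are fixed and $N\to\infty$, then $N/a_{ij}\to1$ and $Ns_3\to0$. Theorem~\ref{thm:couple} gives the classical limit $-N\log\Lambda_n\Rightarrow\chi^2_{pr}$. A natural improvement is to replace $N$ by the average of the $a_{ij}$, which is
\[
 k=N-\tfrac12(p-r+1).
\]
This is the factor of \citet{Bartlett38} and \citet{Box49}. Under \eqref{regime}, however, the $a_{ij}$ are spread over a range comparable with $k$, and
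\[
 ks_1-pr=\sum_{i,j}\frac{(a_{ij}-k)^2}{k\,a_{ij}}
\]
is of exact order $p^2$, because $\sum_{i,j}(a_{ij}-k)^2=pr(p^2+r^2-2)/12$. We have shown that $-k\log\Lambda_n=ks_1+O_P(p)$, whereas any fixed quantile of $\chi^2_{pr}$ is $pr+O(p)$. The size of the Bartlett--Box test therefore tends to one.

For a Gaussian limit it suffices that no single term of $Q_n$ carries a positive share of the variance. Let $a_*=N-p+\frac12$ be the smallest of the $a_{ij}$.

\begin{proposition}
Under $H_0$, along any sequence with $N\ge p$ and $a_*^2s_2\to\infty$,
\[
 (-\log\Lambda_n-s_1)/\sqrt{2s_2}\Rightarrow\CN(0,1).
\]
The condition holds in particular if $pr\to\infty$ and $N-p\to\infty$.
\end{proposition}

\begin{proof}
Clearly $s_3\le s_2/a_*$. Also, at most $t+1$ of the $a_{ij}$ equal $a_*+t$, so
$s_3\le2\sum_{t\ge0}(a_*+t)^{-2}\le6/a_*$.
Hence $s_3/s_2^{3/2}$ and $s_3/s_2^{1/2}$ are both $O((a_*^2s_2)^{-1/2})$. The first bounds Lyapunov's ratio and the second the standardized coupling error, up to constants. For the last assertion, the values $a_*+t$ with $0\le t<\max(p,r)$ all occur among the $a_{ij}$, so $a_*^2s_2\ge\frac14\min\{a_*,\max(p,r)\}$.
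\end{proof}

\subsection{A comparison of the proofs}

The proof of Theorem~\ref{thm:main} involves no eigenvalues, and the gamma function does not appear in it, even as a normalizing constant. With \citet{DD20} it shares the product of $p$ beta variables, which they quote, and the use of a CLT for independent summands. The steps in between differ as follows.

\begin{center}
\begin{tabular}{l|p{6.3cm}|p{4.2cm}}
 & \citet{DD20} & This paper\\ \hline
 Summands & log-beta variables & multiples of $\chi^2_1$ variables\\
 Mean & expansions of the digamma function and of harmonic sums; Stirling's formula & $s_1$; midpoint rule\\
 Variance & expansions of the trigamma function and of harmonic sums & $2s_2$; midpoint rule\\
 CLT condition & fourth-moment inequality for log-beta variables, from \citet{DT19} & $s_3=O(1/p)$\\
 Match with \eqref{F} & checked numerically & the identity in \eqref{match}
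\end{tabular}
\end{center}

The three moment estimates are replaced by the last paragraph of the proof of Lemma~\ref{lem:factor} and by Lemma~\ref{lem:couple}.

\section{The multiple sample significance test}\label{sec:manova}

Take independent nonempty samples, of total size $n$, from $q$ populations $\CN_p(\bmu^{(i)},\bSi)$. Use as regressors the indicators of the first $q-1$ samples and a constant. Equality of the $q$ means is then \eqref{H0} with $\bB_1^*=0$ and $q_1=q-1$, and $\Lambda_n$ is the ratio of the determinants of the within-sample and total scatter matrices. Theorem~\ref{thm:main} therefore gives the MANOVA result of \citet[\S4]{BJYZ13}.

\begin{proposition}
Suppose that $p\to\infty$, $p/(q-1)\to y_1\in(0,\infty)$ and $p/(n-q)\to y_2\in(0,1)$. If $\bmu^{(1)}=\dots=\bmu^{(q)}$, then $T_n\Rightarrow\CN(0,1)$, whatever the individual sample sizes.
\end{proposition}

\section{Proofs}\label{sec:proofs}

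\subsection*{Proof of (\ref{match})}

From $h^2=y_2+y_1(1-y_2)$ we get $h>y_2$ and $y_1(1-y_2)^2+y_2(1\pm h)^2=(h\pm y_2)^2$. The square roots in $c$ and $d$ are therefore $(h\pm y_2)/\{\sqrt{y_1}(1-y_2)\}$, and
\[
 c=\frac h{\sqrt{y_1}\,(1-y_2)},\qquad d=\rho c,\qquad\text{where }\rho=\frac{y_2}h\in(0,1).
\]
Thus $c-dh=c(1-y_2)$ and $ch-dy_2=ch(1-\rho^2)$. Formulas \eqref{mv} and \eqref{F} become
\begin{gather}
 m(f)=-\tfrac12\log(1-\rho^2),\qquad \upsilon(f)=-2\log(1-\rho^2)>0,\notag\\
 F_{y_1,y_2}(f)=\log c^2+\Big(1-\frac1{y_1}\Big)\log(1-y_2)+\Big(\frac1{y_1}+\frac1{y_2}\Big)\log(1-\rho^2).\label{F2}
\end{gather}
Let a subscript $n$ denote evaluation at $(y_{n_1},y_{n_2})=(p/r,p/N)$. Then
\[
 h_n^2=\frac{p(N+r-p)}{Nr},\qquad c_n^2=\frac{N(N+r-p)}{(N-p)^2},\qquad
 1-\rho_n^2=\frac{(N+r)(N-p)}{N(N+r-p)}=e^{-L_n}.
\]
The two limits in \eqref{match} follow from $\rho_n\to\rho$. Collecting logarithms in \eqref{F2} gives
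\[
 p\,F_{y_{n_1},y_{n_2}}(f)=p\log c_n^2+(p-r)\log\frac{N-p}N-(N+r)L_n=A_n .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection*{The spectral form of (\ref{F})}

For $y_1<1$, \citet{BJYZ13} arrive at \eqref{F} as the integral of $f$ against the limiting spectral density of a Fisher matrix,
\[
 \ell(x)=\frac{(1-y_2)\sqrt{(x_+-x)(x-x_-)}}{2\pi x(y_1+y_2x)},\qquad x_-\le x\le x_+ .
\]
We have not used this. We verify it so that the theorem is also proved when the integral is taken as the definition of $F_{y_1,y_2}(f)$.

Here $0<\rho<h<1$. Put $P_u=1+u^2-2u\cos\theta$ and substitute $x=P_h/(1-y_2)^2$, $0\le\theta\le\pi$. Then $1+y_2x/y_1=c^2P_\rho$, since both sides are affine in $\cos\theta$ and agree at $\theta=0$ and $\theta=\pi$. As $h\rho=y_2$,
\[
 \ell(x)\,dx=\frac{2(1-y_2)\sin^2\theta}{\pi P_hP_\rho}\,d\theta=\frac{K_h-K_\rho}{\pi(h-\rho)}\,d\theta,
 \qquad K_u=\frac{2u\sin^2\theta}{P_u}.
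\]
For $0<u<1$, the geometric and logarithmic series give
\[
 K_u=u+\cos\theta+(u-u^{-1})\sum_{j\ge1}u^j\cos j\theta,\qquad
 f(x)=\log c^2-2\sum_{j\ge1}\frac{\rho^j}j\cos j\theta .
\]
By orthogonality of the cosines,
\[
 \frac1\pi\int_0^\pi f(x)K_u\,d\theta=u\log c^2-\rho+(u-u^{-1})\log(1-u\rho).
\]
Subtract the value at $u=\rho$ from the value at $u=h$ and divide by $h-\rho$. Since
\[
 \frac{h-h^{-1}}{h-\rho}=1-\frac1{y_1},\qquad \frac{\rho^{-1}-\rho}{h-\rho}=\frac1{y_1}+\frac1{y_2},
\]
we find that $\int f(x)\ell(x)\,dx$ equals \eqref{F2}.\qed

\end{document}
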